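# An elementary stability proof for the self-tuning of an oscillator

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note concerns a feedback law, due to Moreau, Sontag and Arcak [5], that brings an oscillator to the border of instability without knowing where that border lies. Our purpose is to prove their main theorem from two elementary differential inequalities.

The oscillator is

$$\ddot x+(\mu_0-\mu)\dot x+\omega^2x=0, \tag{1}$$

where $\omega>0$ is known, $\mu_0$ is unknown and $\mu$ can be adjusted. For constant $\mu$, its motion dies out if $\mu<\mu_0$ and grows if $\mu>\mu_0$. Interest in the critical case comes from the study of hearing. The sensitivity of hair cells has been attributed to their operating close to a Hopf bifurcation, and feedback has been proposed as the mechanism that keeps them there [1].

The main result of [5], its Theorem 3, treats the adaptation law

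$$\dot\mu=-a\ln r-b\mu,\qquad r=\sqrt{x^2+(\dot x/\omega)^2}. \tag{2}$$

It says that if $b>0$ and $0<a\le b^2$, then the closed loop, on the set $r>0$, has exactly one periodic orbit. This orbit lies in $\mu=\mu_0$ and is both globally asymptotically and locally exponentially stable.

The proof in [5] has two parts. The global part uses positive realness, a modified Kalman–Yakubovich–Popov (KYP) lemma and LaSalle's invariance principle. The exponential part is deduced from a second theorem. That theorem is proved by passing to a periodic linear system, repeating the global argument for it, applying a converse Lyapunov theorem and estimating the discarded terms.

The proof in Section 2 needs none of these steps. It differentiates a sum of two squares and a sine, and integrates the results. One explicit estimate follows, and it gives all the conclusions together, including in the boundary case $a=b^2$. It also gives an exponential rate for every initial condition, which [5] does not provide. Section 3 is independent of the needs of the main theorem. There the same two inequalities recover the local result of [5] for more general laws, and make it global under global bounds on the slopes of the law.

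The closest earlier work is [5] itself, which contains the only proof we know; the later paper [4] treats the oscillator by simulation and refers to [5]. Our comparisons and theorem numbers refer to the arXiv text, as we have not consulted the journal article [6]. We take the polar and logarithmic coordinates from [5], and our sum of squares is an explicit instance of the storage function whose existence is obtained there from the KYP lemma. The idea of supplementing a weak Lyapunov function with a bounded auxiliary function is Matrosov's [2], and Mazenc and Nešić [3] use such functions to build strict Lyapunov functions. The integral bound that our auxiliary function yields is a persistency of excitation condition, as in [7]. No result of these papers is used below. What we add is a pair of functions for which the whole argument becomes a short computation.

## 2 Self-tuning with the logarithmic law

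An oscillator at rest stays at rest and reveals nothing about $\mu_0$. The state space for $(x,\dot x,\mu)$ is therefore $\Omega=(\mathbb R^2\setminus\{0\})\times\mathbb R$. Let $r^*=e^{-b\mu_0/a}$, and put

$$p=\mu-\mu_0,\qquad w=-a\ln(r/r^*),\qquad z=w-bp,\qquad V=w^2+z^2. \tag{3}$$

Thus $z$ is the right-hand side of (2). The function $V$ vanishes exactly on the ellipse

$$\mathcal A=\{r=r^*,\ \mu=\mu_0\},$$

which is the orbit of the periodic solution $x=r^*\cos\omega t$, $\mu=\mu_0$. The following statement is [5, Theorem 3] with a rate added. The stability notions are recalled in the Appendix.

**Theorem 1.** *Suppose that $\mu_0\in\mathbb R$, $\omega>0$, $b>0$ and $0<a\le b^2$. Then $\mathcal A$ is the only periodic orbit of (1)–(2) in $\Omega$, and it is globally asymptotically stable and locally exponentially stable. More precisely, for any $R>0$, every solution with $V(0)\le R$ exists for all $t\ge0$, has $V$ nonincreasing, and satisfies*

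$$V(t)\le V(0)\,e^{-\gamma_R\,(t-1/\omega)},\qquad \gamma_R=\frac{ab\,\omega^2}{8b^2\omega^2+R}. \tag{4}$$

We first show that $V$ decays whenever $(x,\dot x)$ is away from the coordinate axes. We then show that $(x,\dot x)$ cannot linger near them.

*Proof.* Write $x=r\cos\phi$, $\dot x=-\omega r\sin\phi$ and $h=\sin\phi\cos\phi$. Equation (1) reads

$$\dot r=rp\sin^2\phi,\qquad \dot\phi=\omega+ph. \tag{5}$$

The variables $(w,z,\phi)$ identify $\Omega$ diffeomorphically with $\mathbb R^2\times S^1$. Hence $\{V\le R\}$ is compact, and on this set $\sqrt V$ lies between two positive constant multiples of the distance to $\mathcal A$.

*First inequality.* Let $k=a/b$, so that $0<k\le b$. Since $bp=w-z$ and $\dot p=z$,

$$\dot w=-k(w-z)\sin^2\phi,\qquad \dot z=\dot w-bz.$$

Therefore

$$\tfrac12\dot V=-k(w^2-z^2)\sin^2\phi-bz^2\le-k\,(w^2\sin^2\phi+z^2\cos^2\phi)\le-kh^2V. \tag{6}$$

In particular $V$ is nonincreasing, so the solution stays in $\{V\le R\}$ and exists for all $t\ge0$. Along it, $p^2=(w-z)^2/b^2\le 2R/b^2$.

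*Second inequality.* We have $\cos4\phi=1-8h^2$ and $|ph|\le \omega/2+p^2h^2/(2\omega)$. With $M=8\omega+R/(b^2\omega)$, it follows that

$$\frac{d}{dt}\,\frac{\sin4\phi}{4}=\omega(1-8h^2)+ph\cos4\phi\ \ge\ \frac\omega2-Mh^2. \tag{7}$$

The integral of the left-hand side over $[0,t]$ is at most $1/2$, so

$$2\int_0^t h^2\,ds\ \ge\ \frac{\omega t-1}{M}. \tag{8}$$

*Conclusion.* By (6) and (8),

$$V(t)\le V(0)\exp\Big(-2k\int_0^th^2\,ds\Big)\le V(0)\,e^{-k(\omega t-1)/M}.$$

This is (4), because $k\omega/M=\gamma_R$. Monotonicity of $V$ gives stability of $\mathcal A$. Estimate (4) gives global attraction, as $R$ is arbitrary, and with $R=1$ it gives local exponential stability. Along a periodic solution $V$ is periodic and tends to zero, so it vanishes identically and the orbit is $\mathcal A$. $\square$

### Discussion of Theorem 1

1. When $|p|\ge2\omega$ the phase can stall, and for larger $|p|$ it can run backwards, so it cannot serve globally as a time variable. Inequality (7) avoids this difficulty because the disturbance $ph$ in (5) vanishes where the decay rate in (6) does. On the axes the phase always advances with speed $\omega$. The function $\sin4\phi$ records this, since it is increasing in $\phi$ at each of the four half-axes.

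2. Eliminating $w$ and $z$ gives $\ddot p+b\dot p+a\sin^2(\phi)\,p=0$. Such linear equations are known to be exponentially stable when the stiffness stays in a compact subinterval of $(0,b^2)$; see [8]. Here the stiffness reaches $0$ and may reach $b^2$. Those bounds alone allow it to vanish identically, so some information on the phase, such as (8), is necessary.

3. The two inequalities also give a strict Lyapunov function in closed form. By (6) and (7),

$$W=V\exp\Big(-\frac{\gamma_R}{2\omega}\sin4\phi\Big)\quad\text{satisfies}\quad \dot W\le-\gamma_RW\quad\text{on }\{V\le R\}.$$

   In [5] a strict Lyapunov function is obtained near $\mathcal A$ from a converse theorem.

## 3 More general adaptation laws

The logarithm in (2) is unbounded, which is a drawback in a biological model. For this reason [5] also considers

$$\dot\mu=f(r)-g(\mu). \tag{9}$$

In this section $\omega>0$, the functions $f:\mathbb R_{>0}\to\mathbb R$ and $g:\mathbb R\to\mathbb R$ are continuously differentiable, and $r^*>0$ is assumed to satisfy $f(r^*)=g(\mu_0)$. Then $\mathcal A=\{r=r^*,\ \mu=\mu_0\}$ is again a periodic orbit.

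The derivation of (8) used only (5) and the bound $p^2\le2R/b^2$ on $[0,t]$. It is therefore valid for any adaptation law, as long as that bound holds. This leads quickly to [5, Theorem 4].

**Theorem 2.** *Suppose that the numbers $a=-r^*f'(r^*)$ and $b=g'(\mu_0)$ satisfy $b>0$ and $0<a\le b^2$. Then $\mathcal A$ is locally exponentially stable for (1), (9).*

*Proof.* Define $p,w,z,V$ by (3) with the present $a,b,r^*$, and let $k=a/b$. First-order expansion of $f(r^*e^{-w/a})-g(\mu_0+p)$ gives $\dot p=z+\eta(w,z)$, where $\eta=o(\sqrt V)$ as $V\to0$. Inequality (6) becomes

$$\dot V\le-2kh^2V+2b|z\eta|.$$

Choose $\rho\in(0,1]$ such that $2b|z\eta|\le\gamma_1V/2$ whenever $V\le\rho$. As long as $V\le\rho$ on $[0,t]$, inequality (8) with $R=1$ yields

$$V(t)\le V(0)\,e^{\gamma_1/\omega}\,e^{-\gamma_1t/2}.$$

If $V(0)<\rho e^{-\gamma_1/\omega}$, this bound prevents $V$ from reaching $\rho$. The solution then stays in a compact set, and the bound holds for all $t\ge0$. $\square$

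When the slope conditions hold everywhere, the first inequality needs no expansion and the conclusion is global.

**Theorem 3.** *Suppose that there is $b>0$ such that $0<-rf'(r)\le b^2$ for all $r>0$ and $g'(\mu)\ge b$ for all $\mu\in\mathbb R$. Then $\mathcal A$ is globally asymptotically stable in $\Omega$ and locally exponentially stable for (1), (9).*

*Proof.* Theorem 2 gives local exponential stability, so only global attraction remains. This time put

$$w=f(r)-f(r^*),\qquad z=f(r)-g(\mu),\qquad V=w^2+z^2.$$

Then $w-z=\beta p$, where $\beta=\int_0^1g'(\mu_0+sp)\,ds\ge b$. With $k=-rf'(r)/\beta$, now a continuous function of the state,

$$\dot w=-k(w-z)\sin^2\phi,\qquad \dot z=\dot w-g'(\mu)z,\qquad 0<k\le b\le g'(\mu).$$

The computation in (6) again gives $\dot V\le-2kh^2V$. Fix $R>V(0)$. Then $|p|\le P:=\sqrt{2R}/b$, and $|d\ln r/dt|\le P$ by (5). Hence the solution exists for all $t\ge0$ and satisfies (8).

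Since $f$ may be bounded, we bound $r$ separately. Take $r_1>\max\{r(0),r^*\}$ and put $\delta=f(r^*)-f(r_1)>0$. During an excursion into $r>r_1$, we have $\dot p=w-\beta p\le-\delta$ whenever $p\ge0$. Thus $p$ can be positive, and $r$ can increase, only in the first $P/\delta$ time units of the excursion. It follows that $r\le r_1e^{P^2/\delta}$ at all times. The same argument with the signs reversed, starting from a positive level below $\min\{r(0),r^*\}$, bounds $r$ away from zero.

The solution thus remains in a compact subset of $\Omega$, on which $k$ has a positive lower bound. By (8), $V\to0$. Hence $p\to0$ and, since $f$ is strictly decreasing, $r\to r^*$. $\square$

### Discussion of Theorems 2 and 3

1. The order of deduction differs from that of [5]. There the local theorem for (9) is an ingredient of the main theorem. Here it is a by-product of the proof.

2. The law

$$\dot\mu=\frac1{1+r^a}-b\mu,\qquad b>0,\quad 0<a\le4b^2,$$

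   is shown in [5] to give a locally exponentially stable orbit when $0<\mu_0<1/b$. For this law $-rf'(r)=ar^a/(1+r^a)^2$ lies in $(0,a/4]$. By Theorem 3, the orbit is globally asymptotically stable under the same conditions.

## A Stability definitions

Let $d(t)$ be the Euclidean distance from $(x(t),\dot x(t),\mu(t))$ to $\mathcal A$. Each condition below includes the existence, for all $t\ge0$, of the solutions concerned.

**Definition 1.** *The orbit $\mathcal A$ is:*

1. *stable if for each $\varepsilon>0$ there is $\delta>0$ such that $d(0)<\delta$ implies $d(t)<\varepsilon$ for all $t\ge0$;*
2. *globally asymptotically stable if it is stable and $d(t)\to0$ for every initial condition in $\Omega$;*
3. *locally exponentially stable if there are $C,\lambda,\delta>0$ such that $d(0)<\delta$ implies $d(t)\le Ce^{-\lambda t}d(0)$ for all $t\ge0$.*
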